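\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
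\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\hY}{\widehat{\mathbf{Y}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\grp}[1]{|\mathcal{G}(#1)|}

\begin{document}
\title{Pairwise Penalties Are Universal\\ in Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix factorization is often regularized by a sum of penalties on the distances between latent feature vectors. Ji, Tan, Xu and Chi proposed a broad class of such pairwise penalties and left its statistical power open. We show that this class is universal. For $n\ge d+2$ feature vectors in $\R^d$, every nonnegative lower semicontinuous regularizer that is invariant under relabelings and isometries is a $\Gamma$-limit of pairwise penalties with all weights equal to one. The threshold $d+2$ is sharp. When the features form $k$ subgroups, with $k$ not too large, the construction attains the minimax rate $n\log k/s$ from $s$ noisy entries, without side information or knowledge of $k$. We then determine how simple an optimal penalty can be. For $k=\lfloor d/2\rfloor$, no monotone penalty, including MCP and SCAD, improves on the low-rank rate $nd/s$, whatever the fixed weights and the tuning. Neither does any unimodal penalty on a graph with balanced degrees. In contrast, the explicit penalty $\gamma z|2b-z|$, which has three monotone pieces, is minimax optimal. All results concern global minimizers.
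\end{abstract}

\section{Introduction}

Low-rank matrix completion estimates a matrix from noisy entries $M_{ij}$ observed on an index set $\Omega\subset[n]\times[m]$. The usual approach fits a product $\bX\bY^T$, where the rows $\bx_i$ of $\bX\in\R^{n\times d}$ and $\by_j$ of $\bY\in\R^{m\times d}$ are latent features, for instance of users and movies. Graph regularized matrix factorization \cite{rao} also penalizes weighted squared distances between features. Ji, Tan, Xu and Chi \cite{ji} replaced the square by a general function, which gives the objective
\begin{align}\label{eq:F}
F(\bX,\bY)={}&\frac12\|\Psi_\Omega(\bM-\bX\bY^T)\|_F^2+\frac\alpha2\big(\|\bX\|_F^2+\|\bY\|_F^2\big)\nonumber\\
&+\sum_{i<j}w_{ij}\,p(\|\bx_i-\bx_j\|_2)+\sum_{i<j}u_{ij}\,q(\|\by_i-\by_j\|_2).
\end{align}
Here $\Psi_\Omega$ sets the entries outside $\Omega$ to zero, $\bW=[w_{ij}]$ and $\bU=[u_{ij}]$ are symmetric nonnegative weights with zero diagonal, and tuning parameters are absorbed into $p$ and $q$. Their examples include the minimax concave penalty (MCP) \cite{zhang}, the smoothly clipped absolute deviation (SCAD) \cite{fan}, and a non-monotone ``M-type'' function.

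The hope is that \eqref{eq:F} improves on the low-rank rate $(n+m)d/s$ \cite{klt}, where $s$ is the sample size, when the features form a few unknown subgroups. The evidence in \cite{ji} is an error bound for a different estimator, which penalizes the number of subgroups. That penalty is written there as a pairwise sum, but with weights that depend on the optimization variable. The statistical properties of \eqref{eq:F} itself are left open.

Other work does not settle the matter. Gao, Lu, Ma and Zhou \cite{gao} obtain the minimax rate for block-constant matrices by least squares over all partitions. For concave pairwise fusion in regression, Ma and Huang \cite{ma} show that the oracle estimator is a local minimizer when the subgroups are well separated. The guarantees in \cite{varma,wang} draw their benefit from a graph that is already informative. On the negative side, Dunlap and Mourrat \cite{dm} show that the convex penalty $p(z)=\gamma z$ can fail to separate two disjoint clusters.

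\subsection{Our contributions}

A pairwise penalty with unit weights sees only the unlabeled list of distances, and it sees that list additively. One might therefore expect it to express very little. Our main result, Theorem~\ref{th:univ}, shows the opposite. If $n\ge d+2$, the variational limits of such penalties are \emph{all} nonnegative lower semicontinuous regularizers with the same symmetries. Penalizing the number of subgroups, the affine dimension, or the distance to a union of a given number of affine subspaces is thus a limiting case of \eqref{eq:F}. The statement fails for $3\le n\le d+1$, so the low rank itself is the source of this power. The key step is a rigidity result for unlabeled distances that allows repetitions.

Second, we obtain error bounds for \eqref{eq:F} itself, with unit weights and no separation condition. One pair of penalties adapts to the unknown numbers of subgroups, and is minimax optimal when these numbers are moderate (Theorem~\ref{th:adapt}).

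Third, we identify the shape that a penalty needs. Take $n\ge m$, $k=\lfloor d/2\rfloor$ subgroups on each side, and unit noise level and entry bound. Under the conditions of Corollary~\ref{cor:three}, Theorems~\ref{th:fold} and~\ref{th:lower} give the following worst-case mean squared errors.
\begin{center}
\begin{tabular}{l|l}
\hline
Penalty with $p(0)=0$ & Error\\ \hline\hline
nondecreasing (squared, $\ell_1$, MCP, SCAD), any tuning & at least $c\,nd/s$\\
unimodal (M-type), any tuning & at least $c\,nd/s$\\
$\gamma z|2b-z|$ (three monotone pieces) & of order $n\log d/s$, minimax\\
\hline
\end{tabular}
\end{center}
If the norms of the features are constrained, the M-type penalty of \cite{ji} also becomes minimax optimal, while the nondecreasing penalties still gain nothing.

\subsection{Organization of the paper and notations}

Section~\ref{sec:frame} fixes the class of penalties, Section~\ref{sec:univ} establishes its universality, and Section~\ref{sec:stat} gives the statistical results. Section~\ref{sec:conc} concludes. The proofs are in the appendix.

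\noindent{\bf Notations:} We write $\|\bA\|_F$, $\|\bA\|$ and $\|\bA\|_\infty$ for the Frobenius, operator and maximum-entry norms. Distances between matrices are Frobenius distances unless called entrywise. As in \cite{ji}, $\grp{\bX}$ is the number of subgroups, that is, of distinct rows of $\bX$. The standard basis vectors are $\be_a$, the all-ones vector is $\mathbf 1$, and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Optimization Framework}\label{sec:frame}

We call a penalty \emph{admissible} if it satisfies the following condition, which is Assumption~1 of \cite{ji}.
\begin{assumption}
The function $p$ maps $[0,\infty)$ to $[0,\infty)$. For some $\varsigma_0\ge0$, the map $\bu\mapsto\varsigma\|\bu-\bv\|_2^2+p(\|\bu\|_2)$ is strongly convex on $\R^d$ for all $\varsigma>\varsigma_0$ and all $\bv$.
\end{assumption}
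A smooth $p\ge0$ that is constant near $0$ and near infinity is admissible, because $p(\|\bu\|_2)$ then has a bounded Hessian.

We call $p\ge0$ a \emph{fusion penalty} if $p(0)=0$. It is \emph{unimodal} if, for some $\tau\in[0,\infty]$, it is nondecreasing for $z\le\tau$ and nonincreasing for $z\ge\tau$. The M-type penalty of \cite{ji} and its \emph{folded} version are
\begin{align}
p_{\rm M}(z)=\gamma z\max\{2b-z,0\},\qquad p_{\rm F}(z)=\gamma z|2b-z|.
\end{align}
The first is unimodal and the second has three monotone pieces. Both are admissible with $\varsigma_0=\gamma$, since adding $\gamma z^2$ makes each of them convex and nondecreasing.

For unit weights we write
\[
\cP_p(\bX)=\sum_{i<j}p(\|\bx_i-\bx_j\|_2).
\]
A \emph{copy} of $\bX$ is obtained by permuting its rows and applying one Euclidean isometry to all of them. A regularizer is \emph{invariant} if it takes the same value on all copies. Every $\cP_p$ is invariant.

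\section{Rigidity and Universality}\label{sec:univ}

\subsection{Prescribing the Cost of Finitely Many Configurations}

A finite family of points is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. Generic families are dense, and different pairs in such a family have different nonzero distances. The following result, proved in Appendix~\ref{ap:rigid}, says that these distances cannot be reassembled into any new configuration of $d+2$ or more points.

\begin{prop}\label{pr:rigid}
Let $\bxi_1,\dots,\bxi_K\in\R^d$ be generic and let $N\ge d+2$. Suppose that $\bx_1,\dots,\bx_N\in\R^d$ satisfy
\[
\|\bx_i-\bx_j\|_2\in\{\|\bxi_a-\bxi_b\|_2:a\ne b\}\qquad\text{for all }i\ne j,
\]
where a value may be used any number of times. Then there is an injective $f:[N]\to[K]$ with $\|\bx_i-\bx_j\|_2=\|\bxi_{f(i)}-\bxi_{f(j)}\|_2$ for all $i,j$.
\end{prop}

\begin{Remark}
Boutin and Kemper \cite{bk} proved that a generic configuration is determined by its full list of unlabeled distances, counted with multiplicity; see \cite{gtt} for incomplete lists. Gkioulekas, Gortler, Theran and Zickler \cite{ggtz} recognize $d+2$ points inside a larger generic configuration from lengths that belong to different pairs. We borrow from these works the passage from a generic point to a polynomial identity. A penalty, however, cannot prevent a cheap distance from being used repeatedly, so we must allow repetitions.
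\end{Remark}

We can now perturb any list of configurations into generic position and give the penalty a narrow well at each of their distances. By Proposition~\ref{pr:rigid}, wells that belong to different configurations cannot be combined, so their depths can be set independently. Appendix~\ref{ap:interp} makes this precise.

\begin{prop}\label{pr:interp}
Let $\bX^1,\dots,\bX^A\in\R^{n\times d}$ and $\epsilon,T>0$.
\begin{enumerate}
\item[(a)] If $n\ge d+2$, then for any $c_1,\dots,c_A\ge0$ there is a smooth admissible $p$ such that:
\begin{enumerate}
\item[(i)] each $\bX^a$ is within $\epsilon$ of a matrix $\widetilde\bX^a$ with $\cP_p(\widetilde\bX^a)=c_a$;
\item[(ii)] each $\bX$ with $\cP_p(\bX)\le T$ is within $\epsilon$ of a copy of some $\bX^a$ with $c_a\le\cP_p(\bX)$.
\end{enumerate}
\item[(b)] If $k\ge d+1$ and $\grp{\bX^a}\le k$ for all $a$, there is a smooth admissible fusion penalty $p$ such that (i) holds with all $c_a=0$, and each $\bX$ with $\cP_p(\bX)\le T$ is within $\epsilon$ of a matrix with at most $k$ subgroups.
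\end{enumerate}
\end{prop}

\subsection{Universality Guarantees}

The standard notion of convergence that preserves minimizers is $\Gamma$-convergence \cite{dalmaso}. A sequence $\cR_\nu$ \emph{$\Gamma$-converges} to $\cR$ if two conditions hold at every $\bX$. First, $\liminf\cR_\nu(\bX_\nu)\ge\cR(\bX)$ for every sequence $\bX_\nu\to\bX$. Second, $\cR_\nu(\bX_\nu)\to\cR(\bX)$ for some such sequence, called a recovery sequence.

\begin{theorem}\label{th:univ}
Let $d\ge1$ and $n\ge3$.
\begin{enumerate}
\item[(a)] Let $n\ge d+2$. A function $\cR:\R^{n\times d}\to[0,\infty]$ is the $\Gamma$-limit of $\cP_{p_\nu}$ for some admissible penalties $p_\nu$ if and only if it is invariant and lower semicontinuous.
\item[(b)] Let $n\le d+1$. The invariant lower semicontinuous function $\grp{\bX}-1$ is not such a limit.
\item[(c)] For every $k\ge d+1$, the function equal to $0$ when $\grp{\bX}\le k$ and to $\infty$ otherwise is such a limit, with fusion penalties $p_\nu$.
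\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:min}
Let $n,m\ge d+2$. Let $\cR_X,\cR_Y$ be nonnegative, invariant, lower semicontinuous and not identically infinite. There are admissible $p_\nu,q_\nu$ with the following property for every $\bM$, $\Omega$ and $\alpha>0$. Any sequence of global minimizers of \eqref{eq:F} with unit weights and penalties $p_\nu,q_\nu$ is bounded, and each of its limit points globally minimizes
\[
\frac12\|\Psi_\Omega(\bM-\bX\bY^T)\|_F^2+\frac\alpha2\big(\|\bX\|_F^2+\|\bY\|_F^2\big)+\cR_X(\bX)+\cR_Y(\bY).
\]
\end{corollary}

Both results are proved in Appendix~\ref{ap:univ}. The penalties are chosen before the data are seen. Taking $\cR_X=\lambda\grp{\bX}$ and $\cR_Y=\lambda\grp{\bY}$ recovers the complexity penalty of \cite{ji} with constant weights.

\begin{Remark}
Narrow wells are familiar in inverse statistical mechanics. Cohn and Kumar \cite{ck} use them to characterize when one configuration is the unique ground state of a pair potential, and the compactness step in Appendix~\ref{ap:interp} follows theirs. Theorem~\ref{th:univ} prescribes the entire energy function. This is needed here because the data term, and hence the minimizer, is not known in advance.
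\end{Remark}

\section{Statistical Properties}\label{sec:stat}

\subsection{Subgroup-based Model}

Assume $n\ge m\ge2$. We observe $\Psi_\Omega(\bM)$ with $\bM=\bM^*+\bN$, where $\bN$ has independent $\mathcal N(0,\sigma^2)$ entries. Each index belongs to $\Omega$ with probability $\rho=s/(nm)$, independently of the others and of $\bN$, where $1\le s\le nm$. For $k_x\le n$ and $k_y\le m$, the parameter space is
\[
\cM(k_x,k_y)=\big\{\bX\bY^T:\ \bX\in\R^{n\times d},\ \bY\in\R^{m\times d},\ \grp{\bX}\le k_x,\ \grp{\bY}\le k_y,\ \|\bX\bY^T\|_\infty\le C_m\big\}.
\]
We study the estimator
\begin{align}\label{eq:est}
\hM=\hX\hY^T,\qquad(\hX,\hY)\in\arg\min\{F(\bX,\bY):\|\bX\bY^T\|_\infty\le C_m\}.
\end{align}
The same entry bound is imposed on the estimator analyzed in \cite{ji}. Our benchmark is the following standard bound, proved in Appendix~\ref{ap:minimax}; compare \cite[Theorem~3.2]{gao}.

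\begin{prop}\label{pr:minimax}
If $2\le k\le m\wedge2^d$, then every estimator $\widetilde\bM$ satisfies
\[
\sup_{\bM^*\in\cM(k,k)}\frac{\E\|\widetilde\bM-\bM^*\|_F^2}{nm}\ge c\min\Big\{C_m^2,\frac{\sigma^2n\log k}{s}\Big\}.
\]
\end{prop}

\subsection{Estimation Error Bounds}

In this subsection all weights equal one, and we set
\begin{align}\label{eq:par}
\Lambda=4(\sigma^2+C_m^2),\qquad\alpha=\frac{\Lambda}{ndC_m},\qquad\phi(\ell,k)=\ell\log k+k(k\wedge d)\log n.
\end{align}

\begin{theorem}\label{th:adapt}
Let $m\ge d+2$. There are admissible $p,q$, depending only on $n,m,d,\sigma,C_m$, such that for all $s,k_x,k_y$ and all $\bM^*\in\cM(k_x,k_y)$,
\begin{align}\label{eq:rate}
\frac{\E\|\hM-\bM^*\|_F^2}{nm}\le C\Lambda\,\frac{\phi(n,k_x)+\phi(m,k_y)}{s}.
\end{align}
For given $k_x,k_y\ge d+1$, the bound on $\cM(k_x,k_y)$ is also attained by admissible fusion penalties.
\end{theorem}

The proof is in Appendix~\ref{ap:adapt}. The order stated in \cite{ji} for the complexity-regularized estimator is $(n+m+(k_x+k_y)d)\log n/s$. The bound \eqref{eq:rate} is at least as good, and it holds for a pairwise penalty with constant weights.

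If $k\ge2$ and $k(k\wedge d)\le n$, then $\phi(n,k)\le Cn\log k$, as one sees by treating $k\ge n^{1/3}$ and $k<n^{1/3}$ separately. The mean squared error is also at most $4C_m^2$. For such $k\le m\wedge2^d$, and $C_m\le C\sigma$, Proposition~\ref{pr:minimax} therefore shows that the estimator is minimax optimal on $\cM(k,k)$ up to a constant.

The penalties in Theorem~\ref{th:adapt} have very many wells. When $d\ge k_x+k_y$, two wells suffice. The reason is that every block-constant matrix then has a factorization in which the distinct rows of $\bX$ form a regular simplex, and so do those of $\bY$. The block values are stored in the relative position of the two simplices, which the penalty does not see.

\begin{theorem}\label{th:fold}
Let $2\le d\le m$, $b^2=dC_m/2$ and $\gamma\ge32\Lambda n^{10}/b^2$. Consider \eqref{eq:est} with either
\begin{enumerate}
\item[(a)] $p=q=p_{\rm F}$, or
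\item[(b)] $p=q=p_{\rm M}$ and the additional constraints $\|\bx_i\|_2,\|\by_j\|_2\le\sqrt2\,b$.
\end{enumerate}
Then for all $\bM^*\in\cM(k_x,k_y)$ with $k_x+k_y\le d$,
\[
\frac{\E\|\hM-\bM^*\|_F^2}{nm}\le C\Lambda\,\frac{n\log d+d^2\log n}{s}.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:fold}. We have not optimized the threshold for $\gamma$, and the bound does not deteriorate as $\gamma$ grows. If the true rank is smaller than $k_x+k_y\le m$, the theorem can be applied with working dimension $k_x+k_y$.

\subsection{Limits of Monotone and Unimodal Penalties}

We call $\bW\ne\mathbf 0$ \emph{$\kappa$-balanced} if each of its row sums is at most $\kappa$ times their average. Unit weights are $\kappa$-balanced for every $\kappa\ge1$.

\begin{theorem}\label{th:lower}
For every $\kappa\ge4$ there are $c_\kappa>0$ and $n_\kappa$ with the following property. Let $n\ge n_\kappa$, $4\le d\le m$, $2\le k\le m$ and $s\ge n\max\{d,\log n\}$. Fix weights $\bW,\bU$, and suppose that either
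\begin{enumerate}
\item[(a)] the weights are arbitrary, $\kappa=4$, and $p,q$ range over nondecreasing fusion penalties; or
\item[(b)] the weights are $\kappa$-balanced, and $p,q$ range over unimodal fusion penalties.
\end{enumerate}
Then there is $\bM^*\in\cM(k,k)$ such that, with probability at least $0.9$, simultaneously for all such $p,q$ and all $\alpha\ge0$, every solution of \eqref{eq:est} satisfies
\begin{align}\label{eq:lower}
\frac{\|\hM-\bM^*\|_F^2}{nm}\ge c_\kappa\frac{k\wedge d}{d}\min\Big\{C_m^2,\frac{\sigma^2n(k\wedge d)}{s}\Big\}.
\end{align}
In case (a), this remains true under additional constraints $\|\bx_i\|_2,\|\by_j\|_2\le R$, for any $R$.
\end{theorem}

Because the event is the same for all $p,q,\alpha$, the bound applies to cross-validation and even to tuning by an oracle that knows $\bM^*$. The proof, in Appendix~\ref{ap:lower}, shows that an accurate fit needs features with a certain spread. At that spread, a unimodal penalty charges only a constant factor more for features that fit the noise, and these reduce the loss by much more.

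Combining Proposition~\ref{pr:minimax} with Theorems~\ref{th:fold} and~\ref{th:lower}, and using $d^2\log n\le Cn\log d$ for $2\le d\le\sqrt n$, gives the following dichotomy.

\begin{corollary}\label{cor:three}
Let $\sigma=C_m=1$, $n\ge n_4$, $4\le d\le m\wedge\sqrt n$, $k=\lfloor d/2\rfloor$ and $s\ge n\max\{d,\log n\}$, and use unit weights. The minimax mean squared error on $\cM(k,k)$ has order $n\log d/s$, and a fusion penalty with three monotone pieces attains it. Fusion penalties with at most two monotone pieces have worst-case error at least $c\,nd/s$.
\end{corollary}

\section{Conclusions}\label{sec:conc}

Once there are $d+2$ feature vectors, symmetry and lower semicontinuity are the only restrictions on the nonnegative regularizers that pairwise penalties can express in the limit. In the subgroup model the framework attains the minimax rate, but the shape of the penalty is decisive. In the setting of Corollary~\ref{cor:three}, three monotone pieces are necessary and sufficient for a fusion penalty.

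We do not claim that these global minimizers can be computed efficiently. In the closely related stochastic block model, there is evidence that the minimax rate cannot be reached in polynomial time \cite{luo}. Also, Theorem~\ref{th:lower} takes the worst case for fixed weights. It does not cover informative side information or the data-driven weights proposed in \cite{ji}.

\appendix

\subsection{Proof of Proposition~\ref{pr:rigid}}\label{ap:rigid}

For each pair $i\ne j$, choose $a\ne b$ with $\|\bx_i-\bx_j\|_2=\|\bxi_a-\bxi_b\|_2$, and put $\br_{ij}=\br_{ji}=\be_a-\be_b\in\R^K$. Put $\br_{ii}=\mathbf 0$. For $\bu\in\R^K$, define a symmetric matrix of order $N-1$ by
\begin{align}\label{eq:S}
S(\bu)_{ij}=\tfrac12\big(\langle\br_{iN},\bu\rangle^2+\langle\br_{jN},\bu\rangle^2-\langle\br_{ij},\bu\rangle^2\big).
\end{align}

\emph{Step 1: two identities.} Suppose $\bu_c\in\R^K$ lists the $c$-th coordinates of $\bxi_1,\dots,\bxi_K$. Then $S(\bu_1)+\dots+S(\bu_d)$ is the Gram matrix of the vectors $\bx_i-\bx_N$, so its minors of order $d+1$ vanish. These minors are rational polynomials in the coordinates. By genericity they vanish identically, and hence
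\begin{align}\label{eq:rank}
\operatorname{rank}\big(S(\bu_1)+\dots+S(\bu_d)\big)\le d\qquad\text{for all }\bu_1,\dots,\bu_d\in\R^K.
\end{align}
Also, $\|\br_{ij}\|_2^2=2$ for $i\ne j$, which gives
\begin{align}\label{eq:pd}
\sum_{a=1}^KS(\be_a)=\bI+\mathbf 1\mathbf 1^T\succ0.
\end{align}

\emph{Step 2: every $S(\bu)$ has rank at most one.} The argument resembles the classical proof that secant varieties grow strictly. Let $\varrho_j$ be the largest rank of a sum of $j$ matrices of the form $S(\bu)$. Since $S(\mathbf 0)=\mathbf 0$, \eqref{eq:rank} gives $\varrho_j\le d<N-1$ for $j\le d$. For such $j$, take a sum $\bA$ of rank $\varrho_j$ and a unit vector $\bv$ in its kernel. By \eqref{eq:pd}, $\beta=\bv^TS(\be_a)\bv>0$ for some $a$.

Compress $\bA+S(\sqrt t\,\be_a)=\bA+tS(\be_a)$ to the orthogonal sum $\operatorname{range}(\bA)\oplus\R\bv$. Its determinant is $t\beta\det(\bA|_{\operatorname{range}(\bA)})+O(t^2)$, which is nonzero for small $t>0$. Thus $\varrho_{j+1}>\varrho_j$. From $\varrho_1<\dots<\varrho_d\le d$ we obtain $\varrho_1\le1$.

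\emph{Step 3: identifying the points.} Write $\ell_i(\bu)=\langle\br_{iN},\bu\rangle$, so that $S_{ii}=\ell_i^2$. Step~2 gives the polynomial identity $S_{1j}^2=\ell_1^2\ell_j^2$, so $S_{1j}=\pm\ell_1\ell_j$. Changing the sign of $\br_{jN}$ does not affect \eqref{eq:S}, so we may assume that all these signs are positive. The identity $S_{11}S_{ij}=S_{i1}S_{1j}$ then gives $S_{ij}=\ell_i\ell_j$. By \eqref{eq:S},
\begin{align}\label{eq:roots}
\br_{ij}=\pm(\br_{iN}-\br_{jN}),\qquad i,j<N.
\end{align}
Taking norms shows that $\langle\br_{iN},\br_{jN}\rangle=1$ for $i\ne j$. With $\br_{iN}=\be_{a_i}-\be_{b_i}$, this says that any two of the ordered pairs $(a_i,b_i)$ agree in exactly one position.

That position is always the same. For example, if $a_1=a_2\ne a_i$, then $b_1=b_i=b_2$, which is impossible. Hence $\br_{iN}=\pm(\be_{f(i)}-\be_{f(N)})$ with a common sign and an injective $f$. By \eqref{eq:roots}, $\br_{ij}=\pm(\be_{f(i)}-\be_{f(j)})$ for all $i,j$, which is the claim.\qed

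\subsection{Proof of Proposition~\ref{pr:interp}}\label{ap:interp}

(a) We may assume $T\ge\max_ac_a$. Choose $\widetilde\bX^a$ within $\epsilon/2$ of $\bX^a$ so that all $nA$ rows form a generic family. Let $D_a$ be the set of distances between different rows of $\widetilde\bX^a$, and let $D=\bigcup_aD_a$. The sets $D_a$ are disjoint. Neither $0$ nor any distance between rows of two different matrices belongs to $D$.

For small $\eta>0$, choose a smooth $p_\eta\ge0$ that
\begin{itemize}
\item equals $c_a/\binom n2$ on $D_a$;
\item is at least $c_a/\binom n2$ within distance $\eta$ of $D_a$;
\item equals $T+1$ at distance at least $\eta$ from $D$.
\end{itemize}
It is admissible and satisfies (i).

Suppose that (ii) fails along a sequence $\eta\to0$, with witnesses $\bX_\eta$. All distances between rows of $\bX_\eta$ are within $\eta$ of $D$. After translating the first row to the origin, we may therefore assume $\bX_\eta\to\bX_0$, where all distances between rows of $\bX_0$ lie in $D$. By Proposition~\ref{pr:rigid}, these are the distances of $n$ different members of the generic family. Those members must be the rows of a single $\widetilde\bX^a$.

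Labeled distances determine points up to isometry, so $\bX_0$ is a copy of $\widetilde\bX^a$. For small $\eta$, the matrix $\bX_\eta$ is then within $\epsilon$ of a copy of $\bX^a$, and all its distances are within $\eta$ of $D_a$. Hence $\cP_{p_\eta}(\bX_\eta)\ge c_a$, and $\bX_\eta$ is not a witness. This is a contradiction.

(b) Perturb only the distinct rows of each $\bX^a$, keeping equal rows equal, and let $D$ be the set of nonzero distances within the perturbed matrices. Let $p_\eta$ vanish on $D\cup[0,\eta/2]$ and equal $T+1$ at distance at least $\eta$ from $D\cup\{0\}$. As before, a sequence of witnesses has a limit $\bX_0$ whose distances lie in $D\cup\{0\}$. Either $\grp{\bX_0}\le d+1$, or Proposition~\ref{pr:rigid} maps its distinct rows injectively to the distinct rows of one $\widetilde\bX^a$. In both cases $\grp{\bX_0}\le k$, a contradiction.\qed

\subsection{Proofs of Theorem~\ref{th:univ} and Corollary~\ref{cor:min}}\label{ap:univ}

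(a) A $\Gamma$-limit is lower semicontinuous \cite{dalmaso}, and it inherits invariance directly from the definition. Conversely, let $\cR$ have both properties. If $\cR\equiv\infty$, take $p_\nu\equiv\nu$. Otherwise, choose a sequence $(\bX^a,c_a)$ that is dense in $\{(\bX,c):\cR(\bX)\le c<\infty\}$. Obtain $p_\nu$ from Proposition~\ref{pr:interp}(a), applied to the first $\nu$ terms with $\epsilon=1/\nu$ and $T=\nu$.

Let $\bX_\nu\to\bX$, and consider any subsequence along which $\cP_{p_\nu}(\bX_\nu)$ has a finite limit. By (ii) and invariance, for large $\nu$ in this subsequence there are $\bX_\nu'\to\bX$ with $\cR(\bX'_\nu)\le\cP_{p_\nu}(\bX_\nu)$. By lower semicontinuity, the limit is at least $\cR(\bX)$.

If $\cR(\bX)<\infty$, choose $a(\nu)\le\nu$ with $(\bX^{a(\nu)},c_{a(\nu)})\to(\bX,\cR(\bX))$. Then (i) provides a recovery sequence. If $\cR(\bX)=\infty$, every sequence converging to $\bX$ is a recovery sequence.

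(b) Suppose that $\cP_{p_\nu}$ $\Gamma$-converges to $\grp{\bX}-1$. Take a recovery sequence for the matrix whose first row is $\be_1$ and whose other rows vanish. Among the $n-1$ distances from the first row, let $z_\nu$ have the smallest penalty. Then $z_\nu\to1$ and $\limsup p_\nu(z_\nu)\le1/(n-1)$.

Since $n\le d+1$, the space $\R^d$ contains a regular simplex with $n$ vertices and unit side. Scaling it by $z_\nu$ gives $n-1\le\liminf\binom n2p_\nu(z_\nu)\le n/2$. This is false for $n\ge3$.

(c) Repeat (a) with a dense sequence in the closed set $\{\bX:\grp{\bX}\le k\}$, using Proposition~\ref{pr:interp}(b).

For the corollary, let $F_\nu$ be the objectives \eqref{eq:F}, and let $F_\infty$ be the target objective. The two penalties act on separate variables and the other terms are continuous, so $F_\nu$ $\Gamma$-converges to $F_\infty$. Recovery sequences give $\limsup\min F_\nu\le\inf F_\infty<\infty$. The minimizers are therefore bounded, because $\alpha>0$. The lower limit inequality shows that each limit point minimizes $F_\infty$.\qed

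\subsection{Proof of Proposition~\ref{pr:minimax}}\label{ap:minimax}

We use Assouad's argument. Let $\ell=\lfloor\log_2k\rfloor$, and split the columns into $\ell$ blocks of size at most $2m/\ell$. In each row, give each block the value $\pm a$ with an independent uniform sign, where $a^2=\min\{C_m^2,\sigma^2n\ell/(8s)\}$. All these matrices lie in $\cM(k,k)$.

Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $\rho(2m/\ell)\cdot2a^2/\sigma^2\le1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. Each entry therefore has Bayes risk at least $a^2/4$.\qed

\subsection{Proof of Theorem~\ref{th:adapt}}\label{ap:adapt}

Write $\cL(\bH)=\frac12\|\Psi_\Omega(\bM-\bH)\|_F^2$ and $\delta=C_m/n^2$. We call $\bH$ \emph{$(k,l)$-structured} if $\|\bH\|_\infty\le C_m$ and $\bH$ is entrywise within $\delta$ of a product $\bX\bY^T$ with $d$ columns, $\grp{\bX}\le k$ and $\grp{\bY}\le l$.

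\begin{lemma}[{\bf Bounded factors}]\label{le:factor}
Let $\bH=\bX\bY^T$ with $\grp{\bX}\le k$ and $\grp{\bY}\le l$. Then $\bH=\bA\bB^T$, where $\bA$ and $\bB$ have $k\wedge l\wedge d$ columns, $\grp{\bA}\le k$, $\grp{\bB}\le l$, $\|\bA\|_\infty\le1$ and $\|\bB\|_\infty\le\|\bH\|_\infty$.
\end{lemma}
\begin{proof}
Among the rows of $\bH$, choose a basis of the row space that spans the largest volume, and use it as the columns of $\bB$. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. These form $\bA$. Equal rows of $\bH$ give equal rows of $\bA$, and equal columns give equal rows of $\bB$. Add zero columns as needed.
\end{proof}

The next lemma is a standard complexity regularization argument; compare \cite{soni}.

\begin{lemma}[{\bf Uniform comparison of error and loss}]\label{le:oracle}
Let $\|\bM^*\|_\infty\le C_m$. There are an absolute constant $C_0$ and a random variable $Z\ge0$ with $\E Z\le C$ such that the following holds. For all $k\le n$ and $l\le m$, all $(k,l)$-structured $\bH$, and all $\bH^\circ$ with $\|\bH^\circ-\bM^*\|_\infty\le2\delta$,
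\[
\frac\rho{16}\|\bH-\bM^*\|_F^2\le\cL(\bH)-\cL(\bH^\circ)+C_0\Lambda\big(\phi(n,k)+\phi(m,l)\big)+\Lambda Z.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:factor} to the product that approximates $\bH$, whose entries are bounded by $2C_m$. Round $\bA$ and $\bB/(2C_m)$ toward zero to multiples of $1/(4n^3)$. This changes the product entrywise by at most $\delta$. Thus $\bH$ is entrywise within $2\delta$ of a member $\bH'$ of a deterministic set $\mathcal H_{kl}$ of matrices with entries bounded by $3C_m$, where
\[
|\mathcal H_{kl}|\le k^nl^m(8n^3+1)^{(k+l)(k\wedge l\wedge d)}.
\]
In particular, $\log(nm|\mathcal H_{kl}|)\le C_0(\phi(n,k)+\phi(m,l))$.

Let $e$ be an entry of $\bH'-\bM^*$. Since $\Lambda\ge2\sigma^2$,
\[
\E\exp\big(-(e^2/2-N_{ij}e)/\Lambda\big)\le\exp(-x),\qquad x=e^2/(4\Lambda)\le1.
\]
Moreover, $1-\rho+\rho\exp(-x)\le\exp(-\rho x/2)$. By independence, the variable
\[
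\zeta(\bH')=\exp\Big\{\Lambda^{-1}\Big(\frac\rho8\|\bH'-\bM^*\|_F^2-\cL(\bH')+\cL(\bM^*)\Big)\Big\}
\]
has mean at most one. Let $Z_0$ be the positive part of $\log\sum_{k,l}\sum_{\bH'\in\mathcal H_{kl}}\zeta(\bH')/(nm|\mathcal H_{kl}|)$. Markov's inequality gives $\PP(Z_0>z)\le\exp(-z)$, so $\E Z_0\le1$. For every $\bH'\in\mathcal H_{kl}$,
\[
\frac\rho8\|\bH'-\bM^*\|_F^2\le\cL(\bH')-\cL(\bM^*)+\Lambda\log(nm|\mathcal H_{kl}|)+\Lambda Z_0.
\]

On matrices with entries bounded by $3C_m$, the loss is Lipschitz for $\|\cdot\|_\infty$ with constant $Q=\sum_{(i,j)\in\Omega}(|N_{ij}|+4C_m)$, and $\E[\delta Q]\le2\Lambda$. Replacing $\bH'$ by $\bH$ and $\cL(\bM^*)$ by $\cL(\bH^\circ)$ now proves the claim with $Z=Z_0+4\delta Q/\Lambda+1$.
\end{proof}

For a deterministic $\bH^\circ$ as in the lemma, let $\mathcal E=\{\cL(\bH^\circ)\le\Lambda n^4\}$. Since $\E\cL(\bH^\circ)\le\Lambda s$ and $s\le n^2$, we have $\PP(\mathcal E^c)\le1/s$. The complement of $\mathcal E$ thus contributes at most $4C_m^2/s$ to the mean squared error. Here and in Appendix~\ref{ap:fold}, it suffices to work on $\mathcal E$.

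\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:adapt}:}
Let $T=\Lambda n^4+2\Lambda+C_0\Lambda(\phi(n,n)+\phi(m,m))$. Apply Proposition~\ref{pr:interp}(a) to all $n\times d$ matrices $\bX$ with entries in $\epsilon\mathbb Z\cap[-\sqrt{C_m},\sqrt{C_m}]$, with costs $C_0\Lambda\phi(n,\grp{\bX})$. This gives $p$. Construct $q$ in the same way, with costs $C_0\Lambda\phi(m,\grp{\bY})$. Each requirement below that $\epsilon$ be small depends only on $n,m,d,\sigma,C_m$.

By Lemma~\ref{le:factor}, $\bM^*=\bX^*\bY^{*T}$, where the factors have entries bounded by $\sqrt{C_m}$ and at most $k_x$ and $k_y$ subgroups. Round $(1-n^{-2})\bX^*$ and $\bY^*$ to the grid, which creates no new subgroups. Then apply (i) to obtain $\bX^\circ,\bY^\circ$. For small $\epsilon$, the product $\bH^\circ=\bX^\circ\bY^{\circ T}$ is entrywise within $\delta$ of $(1-n^{-2})\bM^*$. It is therefore feasible and entrywise within $2\delta$ of $\bM^*$. By \eqref{eq:par}, the term containing $\alpha$ is at most $2\Lambda$. Hence
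\begin{align}\label{eq:basic}
F(\hX,\hY)\le\cL(\bH^\circ)+2\Lambda+C_0\Lambda\big(\phi(n,k_x)+\phi(m,k_y)\big).
\end{align}

On $\mathcal E$, the right side is at most $T$, so $\|\hX\|_F^2+\|\hY\|_F^2\le2T/\alpha$. By (ii), $\hX$ and $\hY$ are within $\epsilon$ of matrices with $k$ and $l$ subgroups, where
\[
C_0\Lambda\phi(n,k)\le\cP_p(\hX),\qquad C_0\Lambda\phi(m,l)\le\cP_q(\hY).
\]
For small $\epsilon$, $\hM$ is thus $(k,l)$-structured. Lemma~\ref{le:oracle} and \eqref{eq:basic} give
\[
\frac\rho{16}\|\hM-\bM^*\|_F^2\le F(\hX,\hY)-\cL(\bH^\circ)+\Lambda Z\le C_0\Lambda\big(\phi(n,k_x)+\phi(m,k_y)\big)+\Lambda(Z+2).
\]
Taking expectations proves \eqref{eq:rate}.

For the last assertion, keep only the grid matrices with at most $k_x$ (respectively $k_y$) subgroups and use Proposition~\ref{pr:interp}(b). On $\mathcal E$, the estimate is then $(k_x,k_y)$-structured, and $\cL(\hM)\le\cL(\bH^\circ)+2\Lambda$. Lemma~\ref{le:oracle} applies again.\qed

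\subsection{Proof of Theorem~\ref{th:fold}}\label{ap:fold}

\emph{Step 1: the truth has no pairwise cost.} Let $R=\sqrt2\,b$, and let $\bB\in\R^{k_x\times k_y}$ hold the block values of $\bM^*$, padded with zeros if necessary. Then $\|\bB\|\le dC_m=R^2$. We use the dilation of a contraction \cite{halmos}. The matrices
\[
\begin{bmatrix}R\,\bI_{k_x}&\mathbf 0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\bB^T/R&(R^2\bI_{k_y}-\bB^T\bB/R^2)^{1/2}\end{bmatrix}
\]
have $k_x+k_y$ columns, and the first times the transpose of the second equals $\bB$. Each has orthogonal rows of norm $R$, hence at mutual distance $2b$.

Repeating rows and adding zero columns gives a factorization of $\bM^*$ that is feasible in both cases and has zero pairwise penalty. Its objective is at most $\cL(\bM^*)+\Lambda$. Take $\bH^\circ=\bM^*$. On $\mathcal E$ we have $F(\hX,\hY)\le2\Lambda n^4$, so by \eqref{eq:par} all rows of $\hX$ and $\hY$ have norm at most $3n^3b$.

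\emph{Step 2: the fitted features form tight classes.} Put $\eta=1/(16n^6)$. We have $p_{\rm F}(z)\ge\gamma b\min\{z,|2b-z|\}$, and $p_{\rm M}=p_{\rm F}$ on $[0,2b]$. Each distance $z$ between rows of $\hX$ therefore satisfies $z\le\eta b$ or $z\ge(2-\eta)b$. In case (a) it also satisfies $z\le(2+\eta)b$.

Consequently, being within distance $\eta b$ is an equivalence relation on the rows. The same holds for $\hY$. Replacing every row by a representative of its class changes $\hM$ entrywise by at most $6\eta n^3b^2\le\delta$.

\emph{Step 3: there are at most $4(d+1)$ classes.} In case (a), suppose there are $d+2$ representatives. The Gram matrix of the $d+1$ differences from one of them is entrywise within $8\eta b^2$ of $2b^2(\bI+\mathbf 1\mathbf 1^T)$. Since $8\eta(d+1)<2$, it is nonsingular, which is impossible in $\R^d$.

In case (b), we use a perturbed form of Rankin's bound \cite{rankin}. Map each of the $N$ representatives $\bx$ to the unit vector $(\bx/R,(1-\|\bx\|_2^2/R^2)^{1/2})\in\R^{d+1}$. The Gram matrix $[G_{ij}]$ of these vectors has off-diagonal entries in $[-1,\eta]$. It also satisfies $\sum_{i,j}G_{ij}\ge0$ and, by its trace and rank, $\sum_{i,j}G_{ij}^2\ge N^2/(d+1)$. Hence
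\[
\frac{N^2}{d+1}-\eta N^2\le\sum_{i,j}(G_{ij}+1)(G_{ij}-\eta)\le2N,
\]
which gives $N\le4(d+1)$.

Thus $\hM$ is $(k,l)$-structured with $k,l\le4(d+1)$, and $\cL(\hM)\le\cL(\bM^*)+\Lambda$. Lemma~\ref{le:oracle} completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Write $\cR_X(\bX)=\frac\alpha2\|\bX\|_F^2+\sum_{i<j}w_{ij}p(\|\bx_i-\bx_j\|_2)$, and define $\cR_Y$ likewise. A matrix is a \emph{code on $I$} if its rows indexed by $I$ are unit vectors, its other rows vanish, and any two unequal rows are at distance at least $1/8$. Put $\theta=1/256$ and $K=1024\kappa/\theta$.

\begin{lemma}[{\bf Rescaled codes are cheap}]\label{le:code}
In either case of Theorem~\ref{th:lower}, there are a set $I\subset[n]$ with $|I|\ge n/2$ and a random pair $(i,i')$ of different indices, both depending only on $\bW$, such that:
\begin{enumerate}
\item[(1)] each of $i,i'$ takes any given value with probability at most $\kappa/n$;
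\item[(2)] for any $\bX,p,\alpha$, let $t\ge0$ be the smallest number with $\PP(\|\bx_i-\bx_{i'}\|_2>t)\le\theta$. Then there is $\lambda\ge t/4$ such that $\cR_X(\lambda\bA)\le K\cR_X(\bX)$ for every code $\bA$ on $I$. In case (a), $\lambda=t/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=\|\bx_i-\bx_{i'}\|_2$. The definition of $t$ gives $\PP(D\ge t)\ge\theta$, and property (1) will give
\begin{align}\label{eq:second}
\E D^2\le4\kappa\|\bX\|_F^2/n.
\end{align}

\emph{Case (a).} Let $w_i=\sum_jw_{ij}$, and let $\bar w$ be a median of these numbers. The sets $I=\{i:w_i\le\bar w\}$ and $I'=\{i:w_i\ge\bar w\}$ have at least $n/2$ elements. For each $i\in I'$, draw $\nu(i)\ne i$ with probabilities $w_{ij}/w_i$, or uniformly if $w_i=0$. On each fiber of $\nu$, fix a cyclic permutation $i\mapsto i^+$.

Now draw $i$ uniformly from $I'$, independently of $\nu$. Put $i'=i^+$ if $i^+\ne i$, and $i'=\nu(i)$ otherwise. For fixed $\nu$, the map $i\mapsto i'$ is at most two-to-one, so (1) holds with $\kappa=4$.

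Let $D_i=\|\bx_i-\bx_{\nu(i)}\|_2$. Then $D\le D_i+D_{i^+}$, and the two terms have the same law. Hence $\PP(D_i\ge t/2)\ge\theta/2$. By monotonicity, the pairwise penalty of $\bX$ is at least
\[
\tfrac12\bar w|I'|\,\E p(D_i)\ge\tfrac\theta8\,n\bar w\,p(t/2).
\]
With $\lambda=t/4$, all distances in $\lambda\bA$ are at most $t/2$, and only pairs that meet $I$ are charged. The pairwise penalty of $\lambda\bA$ is thus at most $n\bar w\,p(t/2)$. Finally, \eqref{eq:second} gives $\|\lambda\bA\|_F^2\le nt^2/16\le\|\bX\|_F^2/\theta$.

\emph{Case (b).} Take $I=[n]$, and draw $(i,i')$ with probability proportional to $w_{ii'}$. Property (1) is the balance condition. Let $t^+\ge t$ be the smallest number with $\PP(D>t^+)\le\theta/4$. Then $\PP(t\le D\le t^+)\ge3\theta/4$.

On that event, if $D$ is at most the mode $\tau$, then $p(D)\ge\sup_{[0,t]}p$. Otherwise $p(D)\ge\sup_{[t^+,\infty)}p$. One of these two suprema is therefore at most $4\,\E p(D)/(3\theta)$. Choose $\lambda=t/2$ if it is the first, and $\lambda=8t^+$ otherwise. All nonzero distances in $\lambda\bA$ lie in the corresponding interval, so its pairwise penalty is at most $4/(3\theta)$ times that of $\bX$. Since $\PP(D\ge t^+)\ge\theta/4$, \eqref{eq:second} gives $\|\lambda\bA\|_F^2\le64n(t^+)^2\le K\|\bX\|_F^2$.
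\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}:}
Apply the lemma also to $\bU$, obtaining $J\subset[m]$ and an independent pair $(j,j')$. Let $\E'$ denote expectation over the two pairs only, and put
\[
\nabla\bH=H_{ij}-H_{ij'}-H_{i'j}+H_{i'j'}.
\]
Let $r$ be the largest power of two not exceeding $k\wedge(d/2)$. Then $r\ge2$ and $r\ge(k\wedge d)/4$. For a constant $c_1\le1/(256\kappa)$ chosen below, set
\[
a=\min\big\{C_m,\ c_1\sigma\sqrt{nr/s}\big\},\qquad\epsilon=c_1\sqrt{r/d}.
\]

\emph{Step 1: the true matrix.} Let $\bB$ be the Sylvester--Hadamard matrix of order $r$. Take labelings $\pi:[n]\to[r]$ and $\pi':[m]\to[r]$ whose class sizes differ by at most one, and put $M^*_{uv}=aB_{\pi(u)\pi'(v)}$. All class proportions lie in $[1/(2r),2/r]$, so
\begin{align}\label{eq:op}
\bM^*\in\cM(k,k),\qquad\|\bM^*\|\le2a\sqrt{nm/r}.
\end{align}
Permute the labels of the rows uniformly at random. For any two different rows $u,u'$, the second moment matrix of $\be_{\pi(u)}-\be_{\pi(u')}$ is $2n/(n-1)$ times the covariance of $\be_{\pi(u)}$. It therefore dominates $\boldsymbol\Pi/r$, where $\boldsymbol\Pi=\bI-\mathbf 1\mathbf 1^T/r$. Do the same independently for the columns. The average of $\E'(\nabla\bM^*)^2$ is then at least $a^2\|\boldsymbol\Pi\bB\boldsymbol\Pi\|_F^2/r^2=a^2(r-1)^2/r^2$. We fix labelings for which
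\begin{align}\label{eq:nabla}
\E'(\nabla\bM^*)^2\ge a^2/4.
\end{align}

\emph{Step 2: codes that fit the noise.} Split $J$ into $r$ blocks $J_1,\dots,J_r$ of size at least $m/(4r)$. Let $\bV\in\R^{m\times r}$ have rows $\be_c$ on $J_c$ and zero rows elsewhere. For $u\in I$, let $\bz_u\in\R^r$ be row $u$ of $\Psi_\Omega(\bN)\bV$.

Each coordinate of $\bz_u$ is a sum of $O$ noise entries, where $O$ is binomial with mean $\mu\ge\rho m/(4r)\ge1/2$. Since $\E O^2\le3\mu^2$, H\"older's inequality gives $\E\sqrt O\ge\mu^{3/2}/(\E O^2)^{1/2}\ge\sqrt{\mu/3}$. Therefore
\[
\E\|\bz_u\|_1\ge0.23\,\sigma\sqrt{r\rho m},\qquad\E\|\bz_u\|_2^2\le\sigma^2\rho m.
\]
Fix a maximal $1/8$-separated subset of $\{\pm r^{-1/2}\}^r$. Let $\ba_u$ be its point nearest to $\operatorname{sign}(\bz_u)/\sqrt r$, with $\operatorname{sign}(0)=1$ and a fixed rule for ties. Then $\langle\ba_u,\bz_u\rangle\ge\|\bz_u\|_1/\sqrt r-\|\bz_u\|_2/8$. These inner products are independent, with means at least $\sigma\sqrt{\rho m}/10$ and variances at most $\sigma^2\rho m$. Let $\bA$ have rows $\ba_u$ on $I$ and zero rows elsewhere. Both $\bA$ and $\bV$ are codes.

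For large $n$, the following bounds hold together with probability at least $0.9$:
\begin{align}
\langle\Psi_\Omega(\bN),\bA\bV^T\rangle&\ge\sigma\sqrt{ns}/40,&|\Omega|&\le2s,\nonumber\\
\langle\Psi_\Omega(\bN),\bM^*\rangle&\le10\sigma a\sqrt s,&\|\Psi_\Omega(\bN)\|&\le C\sigma\sqrt{\rho n}.\label{eq:event}
\end{align}
By Chebyshev's inequality, the first three fail with probabilities at most $800/n$, $1/s$ and $0.01$.

For the last, we use \cite[Theorem~3.1]{bvh}. It bounds the expected norm of an $n\times m$ matrix with independent $\mathcal N(0,b_{uv}^2)$ entries by $C(\sigma_1+\sigma_2+\max|b_{uv}|\sqrt{\log n})$, where $\sigma_1,\sigma_2$ are the largest Euclidean norms of a row and a column of $[b_{uv}]$. Apply it conditionally on $\Omega$. By an exponential moment bound, the largest number of observations in a row or column has mean at most $2\rho n+\log(2n)$. Since $\rho n\ge\log n$, Markov's inequality gives the last bound with probability at least $0.99$.

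The event \eqref{eq:event} does not involve $p,q,\alpha$. On this event, suppose that some solution of \eqref{eq:est} has
\begin{align}\label{eq:small}
\|\hM-\bM^*\|_F\le\epsilon a\sqrt{nm}.
\end{align}

\emph{Step 3: the fitted features are spread out.} Let $t_x,\lambda_x$ and $t_y,\lambda_y$ be given by Lemma~\ref{le:code} for $\hX$ and $\hY$. Let $\chi_x$ be the indicator of $\|\widehat\bx_i-\widehat\bx_{i'}\|_2\le t_x$, and define $\chi_y$ likewise. We have $|\nabla\bM^*|\le4a$. Property (1) and \eqref{eq:small} give $\E'|\nabla(\hM-\bM^*)|\le4\kappa\epsilon a$. By \eqref{eq:nabla},
\begin{align}\label{eq:corr}
\E'\big[\chi_x\chi_y\,\nabla\bM^*\,\nabla\hM\big]\ge a^2/4-32\theta a^2-16\kappa\epsilon a^2\ge a^2/16.
\end{align}
On the other hand, $\nabla\hM=\langle\widehat\bx_i-\widehat\bx_{i'},\widehat\by_j-\widehat\by_{j'}\rangle$. Expand $\nabla\bM^*$ into its four terms. The term $M^*_{ij}$ contributes $\sum_{u,v}M^*_{uv}\langle\mathbf f_u,\mathbf g_v\rangle$, where
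\[
\mathbf f_u=\E'\big[\mathbf 1_{\{i=u\}}\chi_x(\widehat\bx_i-\widehat\bx_{i'})\big],\qquad\mathbf g_v=\E'\big[\mathbf 1_{\{j=v\}}\chi_y(\widehat\by_j-\widehat\by_{j'})\big].
\]
Since $\|\mathbf f_u\|_2\le t_x\PP(i=u)$, we have $\sum_u\|\mathbf f_u\|_2^2\le\kappa t_x^2/n$. Similarly, $\sum_v\|\mathbf g_v\|_2^2\le\kappa t_y^2/m$. By \eqref{eq:op}, this contribution is at most $2\kappa at_xt_y/\sqrt r$ in absolute value. The other three terms obey the same bound. Comparing with \eqref{eq:corr} yields
\[
\lambda_x\lambda_y\ge t_xt_y/16\ge h\sqrt r,\qquad h=\frac{a}{2048\kappa}.
\]

\emph{Step 4: a better competitor.} Choose $\psi$ with $\cos\psi=h\sqrt r/(\lambda_x\lambda_y)$. Since $2r\le d$, we can form the $d$-column matrices
\[
\bX'=\lambda_x\begin{bmatrix}\bA&\mathbf 0&\mathbf 0\end{bmatrix},\qquad\bY'=\lambda_y\begin{bmatrix}\cos\psi\,\bV&\sin\psi\,\bV&\mathbf 0\end{bmatrix}.
\]
Their product $\bH=h\sqrt r\,\bA\bV^T$ has entries in $\{0,\pm h\}$, so it is feasible. In case (a), $\lambda_x=t_x/4\le\max_u\|\widehat\bx_u\|_2$, and similarly for $\lambda_y$. Any constraint on the row norms is thus satisfied as well.

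Let $\widehat{\cR}=\cR_X(\hX)+\cR_Y(\hY)$. Both $\bX'$ and $\bY'$ are rescaled codes, so $\cR_X(\bX')+\cR_Y(\bY')\le K\widehat{\cR}$. Put $G(\cdot)=\cL(\mathbf 0)-\cL(\cdot)$. Comparing the minimizer with $(\mathbf 0,\mathbf 0)$ gives $\widehat{\cR}\le G(\hM)$. Comparing it with $(\bX',\bY')$ then gives
\begin{align}\label{eq:gain}
G(\bH)\le G(\hM)+(K-1)\widehat{\cR}\le KG(\hM).
\end{align}
By \eqref{eq:event} and $h\le a$,
\[
G(\bH)\ge h\big(\sigma\sqrt{nrs}/40-3as\big).
\]
Since $\hM-\bM^*$ has rank at most $2d$, \eqref{eq:event} and \eqref{eq:small} give
\begin{align*}
G(\hM)&\le\tfrac12\|\Psi_\Omega(\bM^*)\|_F^2+\langle\Psi_\Omega(\bN),\bM^*\rangle+\sqrt{2d}\,\|\Psi_\Omega(\bN)\|\,\|\hM-\bM^*\|_F\\
&\le a^2s+10\sigma a\sqrt s+C\epsilon\sigma a\sqrt{nds}.
\end{align*}
Substitute both bounds into \eqref{eq:gain} and divide by $a\sigma\sqrt{nrs}$ to obtain
\[
\frac{1/40-3c_1}{2048\kappa}\le K\Big(c_1+\frac{10}{\sqrt{nr}}+Cc_1\Big).
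\]
This is false when $c_1$ is small and $n$ is large, both in terms of $\kappa$ alone. Hence \eqref{eq:small} fails, and $\|\hM-\bM^*\|_F^2/(nm)>c_1^2(r/d)a^2$. This proves \eqref{eq:lower}.\qed

\end{document}
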